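\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\ledger}{\ensuremath{\mathcal{L}}}
\newcommand{\tx}{\ensuremath{\mathsf{tx}}}
\newcommand{\node}{\ensuremath{\mathsf{F}}}
\newcommand{\fullnode}{\ensuremath{\mathsf{F}_h}\xspace}
\newcommand{\budget}{\ensuremath{\mathcal{B}}}
\newcommand{\pay}{\ensuremath{\mathrm{pay}}}
\newcommand{\cand}{\ensuremath{\mathtt{candidate}}}

\algblockdefx{At}{EndAt}[1]{\textbf{at round} #1}{}
\algblockdefx{On}{EndOn}[1]{\textbf{upon} #1}{}
\algtext*{EndAt}
\algtext*{EndOn}

\newenvironment{proofof}[1]{\par\addvspace{6pt}\noindent\textit{Proof of #1.}\ }{\qed\par\addvspace{6pt}}

\title{The Price of Stalling the SMR Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
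\maketitle

\begin{abstract}
Avarikioti, Sofikitis and Stefo showed that one honest full node keeps the
clients of a replicated ledger safe when $f$ of its $3f+1$ validators are
Byzantine and the rest are rational. Their liveness guarantee does not bound
stalls, and it does not let the adversary save his rewards for later bribes. We
study how much liveness is possible when he can. We assume a static validator
set, a synchronous network, sleepy clients, and validators that do not discount
an unending stream of fees. We call a protocol \emph{fair} if, whenever at most
$f$ validators deviate, it promptly pays each of the others a $1/(3f+1)$ share
of the fees.

We prove that, under steady demand, every always-safe, live and fair protocol
can be stalled for a fraction $f/(2f+1)$ of all rounds by an adversary who
starts with no funds and pays every bribe in advance. We also give a protocol
that meets this bound, provided that bribed validators insist on recovering
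their share. Its clients watch one instance of consensus and release their fees
only to the validators that served on time. Under the same condition, every
transaction is eventually confirmed, whatever its fee, and validators that
follow the protocol lose nothing. The protocol uses unbounded blocks, has
latency linear in $f$, and deters forks by the loss of future fees instead of
slashing. Finally, we drop fairness. Whatever the reward and slashing rule, and
however large the stake, some set of $f$ Byzantine validators can make a stall
as attractive to $f+1$ others as following the protocol, by spending roughly
the fees that clients submit while it lasts.
\end{abstract}

\section{Introduction}\label{sec.introduction}

A state machine replication (SMR) protocol can fail its clients in two ways: it
can confirm conflicting ledgers, or it can stop confirming their transactions.
Proof-of-stake systems put a price on the first failure, since conflicting
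signatures are evidence and their authors can be slashed. The second failure
leaves no such evidence. A quorum that ignores the outside world for a day can
return with a history in which only the other validators were absent, and a
client that slept through the day cannot contradict it.

This matters most when no validator is honest. Avarikioti, Sofikitis and
Stefo~\cite{source} consider $f$ Byzantine and $2f+1$ rational validators, and
assume only \emph{existential honesty}: some full node, nobody knows which, is
honest and always online. Their protocol is safe for every strategy of the
validators. They also show that the reward of one block lets the adversary
censor up to a fraction $\rho=f/(2f+1)$ of the fees available to that block.
Their liveness theorem has three limits, which they point out. It protects only
transactions whose fee exceeds $f/(f+1)$ of all other pending fees. It counts
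certified blocks, so it does not bound the time lost to stalls or withheld
certificates. And it charges to a finite budget every bribe that exceeds the
reward of the same block, although a real adversary can save. We therefore ask:
if the adversary may save his rewards, for how much of the time can he keep
transactions waiting, under the best possible protocol?

\subsection{Related Work}\label{sec.related}

\noindent\textbf{Bribes paid from rewards.} CoBRA~\cite{cobra} identifies the
danger that rewards finance attacks on liveness. It restricts when rewards can
be claimed, so that the bribes eventually run out, and it relies on honest
validators to do so. The closest work is~\cite{source}, which removes the
honest validators and analyzes one reward rule. We take its parties, its network
and its trust assumption. Its censorship bound is tight for its own construction
and leaves open what other protocols can achieve.

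\noindent\textbf{Punishing liveness failures.} Tas et al.~\cite{babylon} show
that when a protocol slashes inactive validators, half of the validators can
make the honest ones look inactive to a late client. Lewis-Pye et
al.~\cite{accountable-liveness} characterize when a protocol that is safe under
partial synchrony can produce certificates of guilt for a liveness failure; the
culprits must be a minority. The underlying obstacle, that an outsider cannot
tell a party that did not speak from one that did not listen, is discussed by
Buterin~\cite{triangle}. Budish et al.~\cite{eaac} ask that attacks on
\emph{safety} cost the attackers and spare everyone else. We obtain a guarantee
of this kind for liveness, without certificates of guilt, and determine how
large the cost can be.

\noindent\textbf{The cost of censorship.} Concurrent
proposers~\cite{fox,saraf} and accountable inclusion lists~\cite{spiesberger}
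raise the bribe needed to keep a transaction out of a block. They build on a
consensus layer that keeps working, whereas our adversary can buy a quorum of
that layer. Somsen~\cite{somsen} suggested informally that users could steer
their fees away from censoring miners, by making their transactions valid only
on top of blocks they approve. Our construction also lets users attach a
condition to their fees. The condition is decided separately for each validator,
and a share that is refused is lost for good.

\noindent\textbf{Clients under an adversarial majority.} We use the freezing
gadget of Sridhar et al.~\cite{bettersafe,adversary-majority} in the form given
in~\cite{source}. We also use Dolev--Strong broadcast~\cite{dolev-strong} with
Buterin's extension to online observers~\cite{buterin99}, followed by two rounds
of signatures as in PBFT~\cite{pbft}. Our lower bounds adapt the two-world
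argument of~\cite[Theorem 3]{adversary-majority}, which shows that half of the
validators can break safety or liveness for sleepy clients. That argument does
not concern payoffs. We need a stall after which the ledger resumes and the
attackers are still paid.

\subsection{Our Work}

Earlier work shows that a large coalition can stop a ledger and cannot be
convicted afterwards. It does not say what the coalition can be made to lose. We
show that, in a fair protocol, the answer is the share that $2f+1$ validators
hold in the fees submitted during the stall.

\noindent\textbf{Assumptions.} We use the static, synchronous setting
of~\cite{source}, with $n=3f+1$ validators, unbounded blocks and no discounting.
Fees never stop arriving, and the adversary may add all his rewards to an
initial budget \budget. A protocol with latency $\ell$ is \emph{fair} if,
whenever at most $f$ validators deviate, each of the others receives $1/n$ of
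the honest clients' fees within $\ell$ rounds. Rational validators may collude,
and those that deviate must recover this share from rewards and bribes. We call
a round \emph{settled} if the funds at that round suffice for this. Our positive
results need infinitely many settled rounds. Our attacks on fair protocols keep
every round settled, under a \emph{steady} workload in which a new client pays
one coin in every round.

\noindent\textbf{Contributions.} A round is \emph{stalled} if some transaction
submitted by then is still unconfirmed $\ell$ rounds later.
\begin{itemize}
\item \emph{A lower bound for all fair protocols.} In every always-safe, live
and fair protocol, an adversary with no budget can stall a $\rho$ fraction of
the rounds of the steady workload (\Cref{thm.necessity}). The constant that
\cite{source} derives for the fees of one block is thus a barrier on time for
this whole class.

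\item \emph{A protocol that attains the bound.} We give an always-safe and fair
protocol with latency $O(n\Delta)$, where $\Delta$ is the network delay. At
every settled round, the stalled rounds carry at most a $\rho$ fraction of the
fees so far, plus $O(\budget+\ell)$. Every transaction is eventually confirmed,
even with fee zero, and a validator that follows the protocol is paid in full,
even if it is the only one (\Cref{thm.price}). If the workload is steady and
every round is settled, the worst-case confirmation round of a transaction
submitted at round $r$ is
\[
    \frac{(2f+1)\,r+(3f+1)\,\budget}{f+1}\pm O(\ell),
\]
and no protocol in the class does better
(\Cref{cor.deadline,thm.necessity}). Unlike in~\cite{source}, forks are deterred
by the loss of future fees and not by slashing.

\item \emph{A limit on what stake can buy.} For every always-safe and live
protocol, with any rewards and any slashing, there are $f$ validators from which
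the adversary can make a stall of $T$ rounds of the steady workload as
attractive to $f+1$ others as following the protocol. He spends $T+O(\ell)$
coins, not counting losses of his own validators (\Cref{thm.arbitrary}).
\end{itemize}

\noindent\textbf{Organization.} \Cref{sec.model} defines the model.
\Cref{sec.construction} describes the protocol and \Cref{sec.analysis} states
its guarantees. \Cref{sec.necessity} gives the lower bounds, and
\Cref{sec.discussion} discusses the assumptions. The appendix contains all
proofs.

\section{Model}\label{sec.model}

\subsection{System Model}

\noindent\textbf{Parties.} There are $n=3f+1$ \emph{validators}, where
$f\geq1$. They are always awake and their keys are public. We write $q=2f+1$ and
$\rho=f/q$. \emph{Full nodes} are unregistered, hold no coins, and are all given
the same code. One of them, \fullnode, is honest and awake from the start, and
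no party's code depends on which one it is. \emph{Clients} exchange messages
with the validators and the full nodes, and may sleep. Other parties learn that
a client is awake only from its messages. A protocol specifies the code of all
three kinds of parties.

\noindent\textbf{Time and network.} The parties share a clock with rounds
$1,2,\dots$. A message sent at round $r$ arrives in $(r,r+\Delta]$ if its
recipient is awake throughout $[r,r+\Delta]$, and may be lost otherwise. To
\emph{multicast} is to send to all parties one can reach. Finitely many messages
are sent in each round, and messages and blocks may have any size. In each round
a party handles arriving messages before its timed actions. Signatures are
ideal. All properties below must hold for every choice of the parties' random
coins, which we regard as fixed.

\noindent\textbf{Workloads.} A protocol comes with a latency $\ell$. An honest
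client \emph{submits} a transaction at round $r$ by signing it, together with a
non-negative fee that it can pay, and then stays awake at least until round
$r+\ell$. The protocol decides what the client sends. Another party can output
the transaction only if a chain of messages, starting at round $r$ or later,
leads to it from the client. A \emph{workload} fixes when honest clients are
awake and what they submit. We write $\Phi(t)$ for the total fee they submit by
round $t$, with $\Phi(t)=0$ for $t\leq0$. We assume that they submit at most one
coin per round and that $\Phi(t)\to\infty$. In a \emph{steady workload}, a new
client $c_r$ wakes at every round $r$, submits a transaction with fee $1$, and
leaves for good after round $r+\ell$.

\noindent\textbf{Adversarial model.} The adversary controls a set $Z$ of $f$
validators, the message delays within $\Delta$, and any number of clients and of
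full nodes other than \fullnode. The other $q$ validators are rational and may
collude with him. A \emph{follower} is a validator that runs the protocol
throughout the execution. An execution is \emph{regular} if all but at most $f$
validators are followers. Corrupted clients and full nodes may do anything in a
regular execution, at any expense.

\subsection{Ledger Properties}

We write $\ledger\preceq\ledger'$ if the ledger \ledger\ is a prefix of
$\ledger'$. Two ledgers \emph{conflict} if neither is a prefix of the other.

\begin{definition}[Safety]\label{def.safety}
A protocol is \emph{always-safe} if honest clients never output conflicting
ledgers, however many validators deviate.
\end{definition}

All protocols in this paper are always-safe. We can therefore write $\ledger_t$
for the longest ledger that an honest client has output by round $t$, and
$\ledger_\infty$ for the limit of these ledgers. A transaction is
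\emph{confirmed} by round $t$ if it is in $\ledger_t$.

\begin{definition}[Liveness]\label{def.liveness}
A protocol is \emph{live} if, in every regular execution, every honest client
that is awake throughout $[t-\ell,t]$ outputs by round $t$ a ledger with all
transactions that honest clients submitted by round $t-\ell$.
\end{definition}

\begin{definition}[Stalled round]\label{def.stalled}
Round $r$ is \emph{stalled} if some transaction that an honest client submitted
by round $r$ is not in $\ledger_{r+\ell}$. We write $S(t)$ for the total fee
that honest clients submit in the stalled rounds up to $t$.
\end{definition}

One late transaction makes a round stalled, so the definition covers selective
censorship, a complete halt, and withheld certificates. Under a steady workload,
$S(t)$ is the number of stalled rounds up to $t$.

\subsection{Utilities}\label{sec.utilities}

\noindent\textbf{Rewards.} A \emph{reward rule} assigns to every ledger \ledger\
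and validator $v$ an amount $\pay_v(\ledger)$, net of slashing. As
in~\cite{source}, rewards count once an honest client confirms them, so $v$ has
earned $\pay_v(\ledger_t)$ by round $t$. Following the protocol has no cost. The
next definition is an exact form of the proportional rewards sought in
FruitChains~\cite{fruitchains}.

\begin{definition}[Fairness]\label{def.fair}
A protocol is \emph{fair} if $\sum_v\pay_v(\ledger)$ never exceeds the fees
charged in \ledger, and if in every regular execution, under every workload,
every follower $v$ satisfies
\[
    \pay_v(\ledger)\geq\Phi(t-\ell)/n
    \qquad\text{for all $t$ and all \ledger\ with }
    \ledger_t\preceq\ledger\preceq\ledger_\infty .
\]
We call $\Phi(t-\ell)/n$ the \emph{fair share} at round $t$.
\end{definition}

\noindent\textbf{Bribes.} The adversary holds a budget $\budget\geq0$ and may
save the rewards of $Z$. From these funds he pays bribes and the fees of his
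clients. The ledger shows neither the bribes nor who controls a client. In a
fair protocol, the rational validators secure their fair shares by following it,
whatever the adversary does. An attack must therefore leave at least that much
to those that join it.

\begin{definition}[Affordable execution]\label{def.affordable}
Let $K$ be the set of rational validators that are not followers, and let $Y(t)$
be the fees charged in $\ledger_t$ on transactions that honest clients did not
submit. The \emph{surplus} at round $t$ is
\[
    \sigma(t)=\budget+\sum_{v\in Z\cup K}\pay_v(\ledger_t)-Y(t)
              -|K|\,\frac{\Phi(t-\ell)}{n}.
\]
Round $t$ is \emph{settled} if $\sigma(t)\geq0$. The execution is
\emph{affordable} if infinitely many rounds are settled.
\end{definition}

Affordability is the only assumption on rational behavior in our positive
results. It lets the attackers pool their money and run a deficit for
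arbitrarily long periods.

\section{Construction}\label{sec.construction}

A fee in our protocol is charged when the transaction executes, but a validator
receives its part only if the client later signs a receipt for it. Validators
run \Cref{alg.validator}. Clients run the freezing gadget and, for each
transaction they submit, the audit of \Cref{alg.audit}. We set
$\lambda=(2n+3)\Delta$ and $\ell=5\lambda$. Slot $j\geq1$ lasts from round
$j\lambda$ to round $(j+1)\lambda$.

\noindent\textbf{Ledgers and rewards.} A \emph{receipt} is a pair $(\tx,P)$,
signed by the sender of \tx, where $P$ is a set of validators. We say that it
\emph{names} the members of $P$. An \emph{entry} is a transaction or a receipt.
A ledger is a sequence of blocks, each with a slot number and a list of entries.
A repeated transaction, or one whose sender cannot pay, has no effect, so every
ledger is valid. For every transaction whose fee is charged in \ledger,
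$\pay_v(\ledger)$ includes $1/n$ of that fee if \ledger\ contains a receipt for
the transaction that names $v$. The rest of the fee is paid to nobody. The
client is charged the same amount whatever its receipt says.

\noindent\textbf{Validators.} Validators sign two kinds of statements on whole
ledgers, \emph{votes} and \emph{commits}. A ledger with votes of $f+1$
validators is \emph{endorsed}, and a ledger with commits of $f+1$ validators is
\emph{certified}. An \emph{item} is an entry, or an endorsed ledger together
with its votes. Validators keep everything they receive.

A slot begins with a broadcast of all items. A \emph{$k$-chain} for an item $x$
in slot $j$ consists of $x$ and of signatures on $(j,x)$ by $k\geq1$ distinct
validators. The broadcast leaves each validator with a set $A$ of accepted
items, from which it computes the ledger $\cand(j,A)$ as follows. Among the
endorsed ledgers in $A$ whose last block has a slot number below $j$, take one
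for which this number is largest, or the empty ledger if there is none. Call it
the \emph{base}. Append a block with slot number $j$ and all entries of $A$ that
are not in the base. A fixed order breaks ties and sorts the entries. The
validator votes for its candidate, and commits to it if it is endorsed in time.

\noindent\textbf{Full nodes.} A full node stores every entry and every certified
ledger, with its commits, and multicasts each one when it first holds it. It
answers a request with its whole store.

\noindent\textbf{Clients.} A client multicasts a request when it wakes. It
multicasts every entry and every certified ledger, with its commits, when it
first holds it. It confirms a certified ledger $2\Delta$ rounds after first
holding it, unless by then it holds a conflicting certified ledger. Its output
is the longest ledger it has confirmed. A client that falls asleep forgets its
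store and its timers. We say that an execution \emph{freezes} if \fullnode ever
holds two conflicting certified ledgers.

\noindent\textbf{Intuition.} A sleepy client cannot judge who caused a past
delay, but it can judge the slot that it watches. It learns all outstanding
entries from \fullnode, hands them to the validators, and follows the broadcast
as an observer. It then knows which ledger every follower will sign. If it can
name $f+1$ validators, it holds a certificate that covers all those entries.
Hence, while even one entry is overdue, every paying client leaves at least $q$
validators off its receipt. A corrupted client may write any receipt it likes,
but it disposes only of its own fee.

\begin{algorithm}[t]
\caption{Slot $j$ at a validator, where $\tau=j\lambda$. The first two handlers
form the broadcast.}\label{alg.validator}
\small
\begin{algorithmic}[1]
    \At{$\tau$}
        \State $A\gets$ all items held
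        \State sign and multicast a $1$-chain for every $x\in A$
    \EndAt
    \On{receiving in $(\tau,\tau+2k\Delta]$ a $k$-chain of slot $j$ for an item $x\notin A$}
        \State add $x$ to $A$; sign $(j,x)$; multicast the extended chain
    \EndOn
    \At{$\tau+2n\Delta$}
        \State $\Lambda\gets\cand(j,A)$; multicast a vote on $\Lambda$
    \EndAt
    \At{$\tau+(2n+2)\Delta$}
        \State \textbf{if} $f+1$ votes on $\Lambda$ are held \textbf{then} multicast a commit on $\Lambda$
    \EndAt
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{The audit of a client that submits \tx\ at round $r$. Slot $j$ is the
first with $\tau=j\lambda\geq r+3\Delta$.}\label{alg.audit}
\small
\begin{algorithmic}[1]
    \At{$r$}
        \State multicast \tx; $A\gets\emptyset$
    \EndAt
    \At{$r+2\Delta$}
        \State $M\gets$ all entries held \Comment{Already relayed to the validators}
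    \EndAt
    \On{receiving in $(\tau,\tau+(2k-1)\Delta]$ a $k$-chain of slot $j$ for an item $x\notin A$}
        \State add $x$ to $A$; send the chain to all validators
    \EndOn
    \At{$\tau+(2n+1)\Delta$}
        \State $\Lambda\gets\cand(j,A)$; $V\gets$ the validators whose vote on $\Lambda$ is held
        \State \textbf{if} $|V|>f$ \textbf{then} send these votes to all validators
    \EndAt
    \At{$\tau+\lambda$}
        \State \textbf{if} $\Lambda$ omits an entry of $M$ \textbf{then} $P\gets\emptyset$
        \State \textbf{else if} $|V|\leq f$ \textbf{then} $P\gets V$
        \State \textbf{else} $P\gets$ the validators whose commit on $\Lambda$ is held
        \State sign and multicast the receipt $(\tx,P)$
    \EndAt
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec.analysis}

The results of this section are proved in \Cref{app.analysis}.
\Cref{lem.freeze} rules out freezes, \Cref{lem.receipts} determines who is paid,
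and \Cref{thm.price} adds up the payments.

\subsection{Safety and Fairness}

\begin{theorem}[Safety and fairness]\label{thm.basic}
The construction of \Cref{sec.construction} is always-safe, live and fair, with
latency $\ell=5(2n+3)\Delta$.
\end{theorem}

Safety is proved as in~\cite{source}, and does not depend on how many signatures
a certificate carries. This is what allows the threshold $f+1$. With the usual
threshold $2f+1$, the adversary could stop all certificates by silencing his own
validators and a single rational one.

\subsection{Liveness}

\begin{lemma}[Freezes]\label{lem.freeze}
Suppose that all but at most $f$ validators follow the protocol, except that
they may withhold votes and commits. Then no two certified ledgers conflict.
Moreover, no affordable execution freezes, whatever the validators do.
\end{lemma}

A freeze thus needs a rational accomplice. It also ends all rewards, and no
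finite sum replaces the accomplice's share.

\begin{lemma}[Receipts]\label{lem.receipts}
Let an honest client submit a transaction at round $r$, in any execution.
\begin{enumerate}
\item Its receipt names every follower.
\item Suppose that the execution does not freeze, and that some entry multicast
by an honest client by round $r$ is not in $\ledger_{r+\ell}$. Then the receipt
names at most $f$ validators.
\end{enumerate}
\end{lemma}

\begin{theorem}[Price of a stall]\label{thm.price}
The following hold in every affordable execution of the construction.
\begin{enumerate}
\item At every settled round $t$,
\[
    S(t)\leq\rho\,\Phi(t)+\frac{n}{q}\,\budget+\ell .
\]
\item Every transaction of an honest client is eventually confirmed. From then
on, every honest client that stays awake for $4\Delta$ rounds outputs it.
\item Every follower eventually receives $1/n$ of the fee of every such
transaction.
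\end{enumerate}
\end{theorem}

The adversary is entitled to $f/n$ of every fee. A fee submitted in a stalled
round is withheld from at least $q$ validators, each of which is either his own
or one that he must compensate. Such a round costs him at least $q/n$ of its
fees, and the ratio of the two rates is $\rho$. The cost is the same whether he
delays all transactions or a single one that pays nothing.

\begin{corollary}[Deadline]\label{cor.deadline}
Let $T(r)=(qr+n\budget)/(f+1)$. If the workload is steady and every round is
settled, then the transaction submitted at round $r$ is confirmed by round
$\lceil T(r)\rceil+3\ell$.
\end{corollary}

\begin{remark}\label{rem.source}
No bound of the form of item 1 of \Cref{thm.price}, with a constant below $1$,
holds for the construction of~\cite{source}, where a late block pays as much as
a timely one. Let all validators run the underlying protocol among themselves,
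with bounded latency, and publish its certificates only at rounds
$1,4,9,\dots$. Under a steady workload, $S(t)=t-O(\sqrt t)$. Shortly after each
publication, all but $O(1)$ of the fees submitted so far have been paid out, so
the execution is affordable with $\budget=0$. This is consistent with the
theorems of~\cite{source}, which count certified heights.
\end{remark}

\section{Necessity of Stalls}\label{sec.necessity}

We now consider an arbitrary always-safe and live protocol with latency $\ell$.
It may use concurrent proposers, inclusion lists, encrypted transactions, or any
form of audit by clients. The proofs are in \Cref{app.necessity}.

\subsection{Split Executions}

\noindent\textbf{Windows.} A \emph{window} is an interval $[s,e]$ with $s>\ell$
and $e\geq s+\ell$. The client $c_r$ of a steady workload is awake at some round
of this window exactly when $r\in[s-\ell,e]$. We call the latter interval the
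\emph{span} of the window. Fix a family of windows whose spans are disjoint and
miss infinitely many rounds. The client $c_r$ is \emph{inner} if $r$ lies in a
span, and \emph{outer} otherwise. A \emph{twin} of an inner client is a further
client with the same waking hours and the same fee, but with its own key and
transaction.

\noindent\textbf{The execution.} Let $O$ be a set of $f$ validators and let $Q$
consist of the other $q$. A \emph{split execution} is built as follows.
\begin{enumerate}
\item The \emph{minority side} consists of $O$, a full node \node, and the inner
clients.
\item The \emph{majority side} consists of $Q$, a full node $\node'$, the outer
clients, and at most one twin of each inner client.
\item Every party runs the code of the protocol.
\item A message sent from one side to the other during a window is dropped. Any
other message takes exactly $\Delta$ rounds, and is delivered if and only if its
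recipient is awake from the round it is sent to the round it arrives.
\end{enumerate}

\noindent\textbf{Two readings.} A deviating party can drop a message by not
sending it or by ignoring it. The same execution therefore arises in two ways.

In the \emph{regular reading}, the minority side is corrupted and does all the
dropping. The validators in $Q$ are followers, $\node'$ is the honest full node,
and the honest clients are the outer clients and the twins.

In the \emph{attack reading}, the dropping is done by $Q$, $\node'$ and the
twins. The validators in $O$ are followers, \node\ is the honest full node, and
the honest clients are those of the steady workload. The outer clients are the
only honest parties on the majority side. They sleep during the windows, so no
message that the network owes to an honest party from another is lost.

\begin{lemma}[Split]\label{lem.split}
Every split execution has the following properties.
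\begin{enumerate}
\item The limit $\ledger_\infty$ is the same in both readings.
\item In the attack reading, no transaction that an honest client submits during
a window $[s,e]$ is confirmed by round $e$.
\end{enumerate}
\end{lemma}

Item 2 says that the stall is real, although \fullnode, $f$ followers and all
honest clients that are awake cooperate against it. Item 1 says that the ledger
nevertheless treats the members of $Q$ as followers.

\subsection{Fair Protocols}

\noindent\textbf{The attack.} The adversary forms $Q$ from $Z$ and any $f+1$
rational validators, runs $\node'$ himself, and uses no twins. In the round
before each window, he pays each of these $f+1$ validators $1/n$ for every round
of its span. We call the attack \emph{prepaid} if his budget and his confirmed
rewards cover his payments at every round, and if every bribed validator holds,
in rewards and bribes, at least its fair share at every round. Every round of a
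prepaid attack is settled.

\begin{theorem}[Necessity of stalls]\label{thm.necessity}
Consider any always-safe, live and fair protocol, a steady workload, and any set
$Z$ of $f$ Byzantine validators.
\begin{enumerate}
\item With $\budget=0$, there is a prepaid attack for which
$\liminf_{t\to\infty}S(t)/t\geq\rho$.
\item Let $\budget\geq0$ and $r>\ell$ satisfy $T(r)\geq r+3\ell+2$. There is a
prepaid attack in which no transaction that an honest client submits at round
$r$ or later is confirmed by round $\lfloor T(r)\rfloor-2\ell-2$.
\end{enumerate}
In both attacks the adversary's unspent funds tend to infinity.
\end{theorem}

The two items match \Cref{thm.price} and \Cref{cor.deadline}. When the
conditions of item 2 fail and $r>\ell$, we have $T(r)=r+O(\ell)$ and there is
nothing to match. For $r\leq\ell$, the additive term absorbs the difference
between $T(r)$ and $T(\ell+1)$, and \Cref{rem.early} in the appendix gives the
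attack. The last sentence of the theorem shows that the bribed validators need
not be left indifferent. If all parties follow a fair protocol, a validator
earns at most $\Phi(t)-(n-1)\Phi(t-\ell)/n$ by round $t$, which exceeds its fair
share by at most $\ell$. The adversary can eventually beat this by any margin.

\subsection{Arbitrary Rewards}

An unfair protocol might slash every validator when the ledger shows signs of a
stall. The adversary, however, can produce the same signs without a stall, by
paying for twins. He can then let the rational validators choose between the two
outcomes.

\begin{theorem}[Arbitrary rewards]\label{thm.arbitrary}
Consider any always-safe and live protocol and any window $[s,e]$. Let $K$ be a
set of $f+1$ validators that act jointly and compare executions by an arbitrary
complete preference on $\ledger_\infty$. There are a set $Z$ of $f$ validators
outside $K$, a steady workload, and a strategy of the adversary that spends at
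most $e-s+\ell+1$ coins, all on fees, for which the following holds. If the
remaining $f$ validators follow the protocol, then $K$ has a deviation that it
likes at least as much as following the protocol, and under which no transaction
that an honest client submits during the window is confirmed by round $e$.
\end{theorem}

Rewards and slashing are determined by the ledger, so the theorem covers every
reward rule and every amount of stake. As in~\cite{source}, what the Byzantine
validators lose is not charged to the budget. The theorem differs from
\Cref{thm.necessity} in that the adversary's offer comes with a threat: if $K$
declines, he cuts off his own side during the window.

\section{Discussion}\label{sec.discussion}

\paragraph{Freezes.} Our certificates carry $f+1$ signatures, so two conflicting
ones need not share a signer. One rational validator can help the adversary
freeze the ledger without leaving evidence against itself. It is deterred by the
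loss of all future fees. This deterrent is unbounded in our model, but it is
finite for a validator that discounts the future or plans to leave, and in this
respect the slashing of~\cite{source} is more robust. We do not know whether the
fraction $\rho$ can be attained with accountable certificates, or with changing
committees.

\paragraph{Clients.} The lower bounds use clients that transact once. Clients
that return and remember a stall could punish it for longer than it lasted. The
upper bound assumes that every paying client outside the attacking coalition
runs the audit.

\paragraph{Rewards.} Fairness requires prompt payment under every workload. A
protocol that locks rewards for ever longer periods, or that burns them when
demand drops, falls outside \Cref{thm.necessity}. For such protocols we bound
the price of a stall (\Cref{thm.arbitrary}), but not the fraction of stalled
rounds.

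\appendix

\section{Proofs of \Cref{sec.analysis}}\label{app.analysis}

We begin with two known facts, which we prove for completeness. The first is the
delivery argument of~\cite{source}, and the second is the observer argument
of~\cite{buterin99}.

\begin{lemma}[Delivery]\label{lem.delivery}
If \fullnode holds an entry or a certified ledger by round $t-\Delta$, then every
honest client that is awake throughout $[t-2\Delta,t]$ holds it at round $t$.
\end{lemma}
\begin{proof}
Let \fullnode first hold it at round $u\leq t-\Delta$, and let
$w\leq t-2\Delta$ be the round at which the client last woke. If $u\geq w$, the
multicast of \fullnode at round $u$ reaches the client by round $t$. If $u<w$,
the request sent at round $w$ reaches \fullnode after round $u$, and the answer
arrives by round $w+2\Delta\leq t$. \qed
\end{proof}

\begin{lemma}[Agreement]\label{lem.agreement}
Suppose that at least one validator runs the broadcast of slot $j$ correctly.
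Then all validators that do so, and all honest clients that audit slot $j$, end
the broadcast with the same set $A$, and so compute the same candidate.
\end{lemma}
\begin{proof}
Let $\tau=j\lambda$. A client that submits at round $r$ and audits slot $j$ has
$\tau<r+3\Delta+\lambda$, so it is awake throughout the slot. A chain has at
most $n$ signatures, so no set $A$ changes after round $\tau+2n\Delta$. Let $v$
be any validator that runs the broadcast correctly.

Suppose that $v$ accepts $x$. It does so either at round $\tau$, in which case
we put $k=0$, or on a $k$-chain received by round $\tau+2k\Delta$. This chain
lacks the signature of $v$, because $v$ signs $(j,x)$ only when it accepts $x$.
Hence $v$ multicasts a $(k+1)$-chain, which arrives by round
$\tau+(2k+1)\Delta$. This meets the deadline for $(k+1)$-chains of both clients
and validators, so all the parties in the statement accept $x$.

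Suppose that an auditing client accepts $x$. It does so on a $k$-chain received
by round $\tau+(2k-1)\Delta$, and the chain it forwards reaches $v$ by round
$\tau+2k\Delta$. So $v$ accepts $x$, and the previous case applies. \qed
\end{proof}

\begin{lemma}[Confirmation]\label{lem.confirmation}
The construction is always-safe. If an execution freezes, then $\ledger_t$ is
eventually constant. If it does not, then an honest client that holds a
certified ledger at round $t$ and stays awake confirms it by round $t+2\Delta$.
\end{lemma}
\begin{proof}
A client that confirms at round $t$ has been awake throughout $[t-2\Delta,t]$.
By \Cref{lem.delivery}, the ledger it confirms conflicts with no certified
ledger that \fullnode holds by round $t-\Delta$.

Let honest clients confirm \ledger\ and $\ledger'$ at rounds $t\leq t'$. The
first client multicast \ledger\ at round $t-2\Delta$, so \fullnode holds it by
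round $t'-\Delta$. Hence $\ledger'$ does not conflict with \ledger.

Suppose that \fullnode holds two conflicting certified ledgers at round $u$. A
ledger confirmed at round $u+\Delta$ or later conflicts with neither, so it is a
prefix of both. Hence $\ledger_t$ is eventually constant.

Finally, every certified ledger that an honest client holds reaches \fullnode.
Without a freeze, no honest client holds two that conflict, and every timer that
expires leads to a confirmation. \qed
\end{proof}

\begin{proofof}{\Cref{lem.freeze}}
Call a validator \emph{passive} if it deviates at most by withholding votes and
commits. By \Cref{lem.agreement}, all passive validators compute the same
candidate $\Lambda_j$ in slot $j$. Any $f+1$ validators include a passive one,
so every endorsed or certified ledger equals some $\Lambda_j$.

Let $\Lambda_j$ be certified. We show by induction on $i\geq j$ that
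$\Lambda_j\preceq\Lambda_i$. The case $i=j$ is trivial. Some passive validator
committed to $\Lambda_j$, so it held $f+1$ votes on $\Lambda_j$ before slot $j$
ended. It accepts this endorsed ledger at the start of every slot $i>j$. The
base of $\Lambda_i$ is therefore $\Lambda_k$ for some $j\leq k<i$, and
$\Lambda_j\preceq\Lambda_k\preceq\Lambda_i$. So no two certified ledgers
conflict.

Now consider an execution that freezes. By the first part, more than $f$
validators deviate, so $K\neq\emptyset$. By \Cref{lem.confirmation}, the rewards
and $Y(t)$ are eventually constant. Since $\Phi(t)\to\infty$, we get
$\sigma(t)\to-\infty$, and the execution is not affordable.
\end{proofof}

\begin{proofof}{\Cref{lem.receipts}}
Let $c$ be the client, and use the notation of \Cref{alg.audit}.

Item 1. Let $v$ be a follower. The client multicast every entry of $M$ by round
$r+2\Delta$, so $v$ holds all of $M$ by round $r+3\Delta\leq\tau$ and accepts it
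in slot $j$. By \Cref{lem.agreement}, $c$ and $v$ compute the same candidate
$\Lambda$, and $\Lambda$ contains $M$. The vote of $v$ reaches $c$ by round
$\tau+(2n+1)\Delta$, so $v\in V$. If $|V|\leq f$, then $P=V$ and we are done.
Otherwise the votes that $c$ forwards reach $v$ by round $\tau+(2n+2)\Delta$.
Then $v$ commits to $\Lambda$, the commit reaches $c$ by round $\tau+\lambda$,
and $v\in P$.

Item 2. Every entry that an honest client multicast by round $r$ reaches
\fullnode by round $r+\Delta$. By \Cref{lem.delivery}, it belongs to $M$.
Suppose that $|P|>f$. Then $\Lambda$ contains $M$, and $c$ holds a commit on
$\Lambda$ from every member of $P$ at round $\tau+\lambda$. By
\Cref{lem.confirmation}, $c$ confirms $\Lambda$ by round
$\tau+\lambda+2\Delta<r+2\lambda+5\Delta\leq r+\ell$. So $\ledger_{r+\ell}$
contains $M$, contrary to the hypothesis.
\end{proofof}

\begin{proofof}{\Cref{thm.basic}}
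Safety is part of \Cref{lem.confirmation}. Consider a regular execution. By
\Cref{lem.freeze}, it does not freeze. In every slot $i$, the followers compute
the same candidate $\Lambda_i$, which contains every entry that an honest client
multicast by round $i\lambda-\Delta$. There are more than $f$ followers, so each
of them receives $f+1$ votes in time and commits. By \Cref{lem.confirmation},
every honest client that is awake throughout
$[i\lambda,(i+1)\lambda+2\Delta]$ confirms $\Lambda_i$ by the end of this
interval.

Liveness. Let a client be awake throughout $[t-\ell,t]$, and let $i$ be the
first slot with $i\lambda\geq t-\ell+\Delta$. Then $\Lambda_i$ contains all
transactions that honest clients submitted by round $t-\ell$. The client
confirms it by round $(i+1)\lambda+2\Delta<t-\ell+2\lambda+3\Delta\leq t$.

Fairness. Each charged fee pays at most $1/n$ of itself to each validator, so
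the rewards never exceed the fees. Let an honest client submit \tx\ at round $r$
and audit slot $j$. It multicasts its receipt at round $(j+1)\lambda$, so
$\Lambda_{j+2}$ contains both \tx\ and the receipt. The client itself confirms
$\Lambda_{j+2}$ by round $(j+3)\lambda+2\Delta<r+4\lambda+5\Delta\leq r+\ell$.
By \Cref{lem.receipts}, the receipt names every follower $v$. Summing over all
$r\leq t-\ell$ gives $\pay_v(\ledger_t)\geq\Phi(t-\ell)/n$. Extending a ledger
never decreases $\pay_v$, which completes the proof.
\end{proofof}

\begin{proofof}{\Cref{thm.price}}
By \Cref{lem.freeze}, the execution does not freeze. Call a transaction of an
honest client \emph{withheld} if its receipt names at most $f$ validators, and
let $W(t)$ be the total fee of the withheld transactions submitted by round $t$.
By item 2 of \Cref{lem.receipts}, $S(t)\leq W(t)$.

Item 1. Let $a=|Z\cup K|=f+|K|$. Every validator outside $Z\cup K$ is a
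follower, and so is named in every receipt of an honest client. The receipt of a
withheld transaction therefore omits at least $n-f=q$ members of $Z\cup K$. An
honest client signs one receipt per transaction, and its transactions in
$\ledger_t$ were submitted by round $t$. Hence
\[
    \sum_{v\in Z\cup K}\pay_v(\ledger_t)
    \leq\frac{a\,\Phi(t)-q\,W(t)+a\,Y(t)}{n}.
\]
We have $a\leq n$, $|K|\leq q$ and $\Phi(t)-\Phi(t-\ell)\leq\ell$, so
\[
    \sigma(t)\leq\budget+\frac{f\,\Phi(t)-q\,W(t)+q\ell}{n}.
\]
At a settled round this gives
\begin{equation}\label{eq.withheld}
    S(t)\leq W(t)\leq\rho\,\Phi(t)+\frac nq\,\budget+\ell .
\end{equation}

Items 2 and 3. Suppose that an entry multicast by an honest client at round $r$
is never confirmed. By item 2 of \Cref{lem.receipts}, every transaction that an
honest client submits after round $r$ is withheld, so
$W(t)\geq\Phi(t)-\Phi(r)$. Since $\rho<1$ and $\Phi(t)\to\infty$, this
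contradicts \eqref{eq.withheld} at a sufficiently late settled round. So all
transactions and receipts of honest clients are eventually confirmed. These
receipts name every follower, which proves item 3.

Finally, let an honest client confirm \ledger\ at round $t$, so that \fullnode
holds it by then. An honest client that is awake throughout $[t',t'+4\Delta]$,
where $t'\geq t$, holds \ledger\ at round $t'+2\Delta$ by \Cref{lem.delivery}.
It confirms \ledger\ by round $t'+4\Delta$ by \Cref{lem.confirmation}.
\end{proofof}

\begin{proofof}{\Cref{cor.deadline}}
Let $t=\lceil T(r)\rceil+2\ell$, so that $t\geq r$, and suppose that the
transaction is not in $\ledger_{t+\ell}$. Then the rounds $r,\dots,t$ are all
stalled, and \Cref{thm.price} gives $t-r<\rho t+n\budget/q+\ell$. Since
$1-\rho=(f+1)/q$, we get $t<T(r)+q\ell/(f+1)<T(r)+2\ell$, a contradiction.
\end{proofof}

\section{Proofs of \Cref{sec.necessity}}\label{app.necessity}

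\begin{proofof}{\Cref{lem.split}}
Item 1. The outer clients are honest in both readings. By liveness in the
regular reading, each outer client $c_r$ outputs a ledger $\ledger^r$ that
contains its own transaction. Fix either reading, and let a client that is
honest in it output \ledger\ at round $t$. Choose an outer client $c_r$ with
$r>t$. By safety in that reading, \ledger\ and $\ledger^r$ do not conflict. The
transaction of $c_r$ is in $\ledger^r$, and it is not in \ledger\ because it did
not exist at round $t$. Hence $\ledger\preceq\ledger^r$. In both readings,
$\ledger_\infty$ is therefore the limit of the ledgers $\ledger^r$.

Item 2. Suppose that, in the attack reading, an honest client $c$ outputs by
round $e$ a ledger \ledger\ with a transaction \tx\ that an honest client
submitted during $[s,e]$. Both $c$ and the sender of \tx\ are awake at some
round of the window, so both are inner.

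Add a twin $c'$ of $c_s$ to the majority side, unless there is one already, and
let $\tx'$ be its transaction. The result is again a split execution. It agrees
with the original one before round $s$, and no message sent during $[s,e]$
passes between the sides. The minority side thus has the same view up to round
$e$, and $c$ still outputs \ledger.

By liveness in the regular reading, $c'$ outputs a ledger $\ledger'$ that
contains $\tx'$ by round $s+\ell\leq e$. The transactions \tx\ and $\tx'$ were
signed on opposite sides during the window, so $\tx\notin\ledger'$ and
$\tx'\notin\ledger$. Hence \ledger\ and $\ledger'$ conflict. But $c$ is honest in
the attack reading and $c'$ is honest in the regular reading, so by item 1 both
ledgers are prefixes of the same $\ledger_\infty$. This is a contradiction.
\end{proofof}

The next lemma says which families of windows the adversary can pay for. Let
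$m(x)$ be the number of rounds in $[1,x]$ that lie in a span.

\begin{lemma}[Funding]\label{lem.funding}
Let the protocol be always-safe, live and fair, and suppose that
\begin{equation}\label{eq.funding}
    q\,m(e)\leq fe+n\budget\qquad\text{for every window }[s,e].
\end{equation}
Then the attack is prepaid. At every round $t$, the adversary's unspent funds
are at least $\budget+(fy-q\,m(y))/n$, where $y$ is the largest of $0$, $t-\ell$
and the last rounds of the windows he has paid for.
\end{lemma}
\begin{proof}
Write $\ledger_t$ for the ledger of the attack reading and $\ledger'_t$ for that
of the regular reading. There are no twins, so every client that is honest in
the regular reading is honest in the attack reading. With \Cref{lem.split}, this
gives $\ledger'_t\preceq\ledger_t\preceq\ledger_\infty=\ledger'_\infty$. Let
$g(x)=x-m(x)$ be the number of outer clients that submit by round $x$, and put
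$x=\max(0,t-\ell)$. Fairness in the regular reading gives
\begin{equation}\label{eq.paid}
    \pay_v(\ledger_t)\geq g(x)/n\qquad\text{for every }v\in Q .
\end{equation}

If the span of a window $[s,e]$ meets $[1,x]$, then $s\leq t$, so the window has
been paid for by round $t$. Every bribed validator has thus received at least
$m(x)/n$ in bribes. By \eqref{eq.paid}, it holds at least $x/n$, which is its
fair share.

A round in $(x,y]$ lies in a span. Indeed, if $y>x$, then $y$ ends a window
$[s,y]$ with $s-1\leq t$, whose span starts at round $s-\ell\leq x+1$. Hence
$g(x)=g(y)$, and by \eqref{eq.paid} the adversary has earned at least $fg(y)/n$.
All spans he has paid for lie in $[1,y]$, so he has paid at most $(f+1)m(y)/n$.
His unspent funds are therefore at least
\[
    \budget+\frac{f\,(y-m(y))-(f+1)\,m(y)}{n}
    =\budget+\frac{fy-q\,m(y)}{n}.
\]
As a function of $y$, this expression equals \budget\ at $0$, increases outside
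the spans and decreases inside them. By \eqref{eq.funding}, it is non-negative
at the end of every span. So it is non-negative everywhere. \qed
\end{proof}

\begin{proofof}{\Cref{thm.necessity}}
Item 1. Divide time into consecutive cycles indexed by
$k=2\ell+1,2\ell+2,\dots$. Cycle $k$ has $qk+1$ rounds, and its last $fk$ rounds
form the span of a window $[s,e]$. This is a valid window, since
$e-s=fk-\ell-1\geq\ell$.

During a cycle, $fy-q\,m(y)$ first rises and then falls, with a net gain of
$f(qk+1)-qfk=f$. So it is non-negative and tends to infinity. By
\Cref{lem.funding}, the attack is prepaid with $\budget=0$, and the unspent
funds tend to infinity.

By \Cref{lem.split}, the transaction submitted at a round $r\in[s,e-\ell]$ is
not in $\ledger_{r+\ell}$. Cycle $k$ therefore has at least $fk-2\ell$ stalled
rounds. For a round $t$ in cycle $k$, we have $t=qk^2/2+O(k)$ and
$S(t)\geq fk^2/2-O(k)$ as $k\to\infty$. Hence $\liminf S(t)/t\geq f/q$.

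Item 2. Use the single window $[r,e]$ with $e=\lfloor T(r)\rfloor-2\ell-2$. The
hypothesis gives $e\geq r+\ell$. Here $m(e)=e-r+\ell+1$, so \eqref{eq.funding}
is equivalent to
\[
    e\leq T(r)-\frac{q(\ell+1)}{f+1},
\]
which holds because $q<2(f+1)$. By \Cref{lem.funding}, the attack is prepaid,
and the unspent funds tend to infinity because $m$ is bounded. By
\Cref{lem.split}, no transaction that an honest client submits from round $r$ on
is confirmed by round $e$.
\end{proofof}

\begin{remark}\label{rem.early}
The condition $s>\ell$ on windows only keeps the span within the positive
rounds. For $1\leq s\leq\ell$, take the span to be $[1,e]$, and make the payment
before round $1$ if $s=1$. The proofs of \Cref{lem.split,lem.funding} are
unchanged, and $m(e)\leq e-s+\ell+1$. So item 2 of \Cref{thm.necessity} also
holds for $r\leq\ell$.
\end{remark}

\begin{proofof}{\Cref{thm.arbitrary}}
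Divide the $2f$ validators outside $K$ into sets $O_1$ and $O_2$ of size $f$.
Take two full nodes $\node_1$ and $\node_2$, and two families $C_1$ and $C_2$ of
clients. Each family has one client for every round $r\in[s-\ell,e]$, which
wakes at round $r$, submits a transaction with fee $1$, and leaves after round
$r+\ell$. For the other rounds, fix one common family of outer clients. Call
$(O_i,\node_i,C_i)$ \emph{camp $i$}.

For $i\in\{1,2\}$, let $X_i$ be the split execution with the single window
$[s,e]$ whose minority side is camp $i$. Its majority side consists of $K$, the
outer clients and the other camp, whose clients serve as twins. By
\Cref{lem.split}, $X_i$ has a limit ledger that does not depend on the reading.
The preference of $K$ is complete, so after renaming the camps we may assume
that $K$ likes the limit ledger of $X_2$ at least as much as that of $X_1$.

Let the adversary control camp 1, so that $Z=O_1$. Let $\node_2$ be the honest
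full node, and let the honest clients be $C_2$ and the outer clients, which form
a steady workload. The adversary schedules messages as in a split execution and
runs the code of the protocol at all his parties. Before round $s$, he offers
$K$ the following deviation: drop every message sent during the window to or
from camp 2.

If $K$ follows the protocol, his parties drop every message sent during the
window to or from a party outside camp 1. The execution is then $X_1$ in its
regular reading. If $K$ accepts, his parties drop only the messages sent during
the window to or from camp 2. The execution is then $X_2$ in its attack reading.

So $K$ likes the deviation at least as much as following the protocol. By
\Cref{lem.split}, under the deviation no transaction that an honest client
submits during the window is confirmed by round $e$. In both cases the adversary
pays only the fees of $C_1$, which total at most $e-s+\ell+1$ coins.
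\end{proofof}

\end{document}
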